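# Off-the-grid prediction of clustered mixtures: optimal rate and sharp separation thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture of $s$ features from a continuous dictionary is observed in Gaussian noise. Butucea, Delmas, Dutfoy and Hardy bounded the prediction error of the off-the-grid $\ell_1$-penalized estimator when the parameters of the features are real and pairwise separated. We prove a stronger bound for the same estimator under a weaker assumption, and the logarithmic factor becomes optimal.

For analytic dictionaries we then determine which separation is needed. Non-negative mixtures need none. If features come in clusters of size $m$, the optimal rate holds once opposite signs are at distance of order $m$ for band-limited features, $\sqrt m$ for Gaussian features, and $\log 2m$ for Cauchy and scaled exponential features. The first two results hold in every dimension. All three orders are sharp, and we give upper and lower bounds on the loss below the threshold.

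## 1. Introduction

### 1.1. Model and method

Let $H$ be a real separable Hilbert space and $\Theta\subset\mathbb R^d$ a compact set. The dictionary is a continuous map $\phi:\Theta\to H$ with $\|\phi(\theta)\|=1$. We observe
$$
Y=f^\star+w,\qquad f^\star=\sum_{k=1}^s\beta_k^\star\,\phi(\theta_k),
$$
where the $\theta_k\in\Theta$ are distinct and the $\beta_k^\star$ are non-zero. We write $v_k=\operatorname{sign}\beta^\star_k$.

**Assumption 1.1 (Noise).** The noise $w$ is a centered Gaussian element of $H$, and $\operatorname{Var}\langle f,w\rangle\le\sigma^2\|f\|^2$ for all $f\in H$.

This is the noise assumption of [4], where our $\sigma$ is written $\sigma\sqrt{\Delta_T}$. Given $K\ge s$ and $\kappa>0$, the estimator of [4] is $\hat f=\sum_{l\le K}\hat\beta_l\phi(\hat\theta_l)$, with
$$
(\hat\beta,\hat\theta)\in\operatorname*{argmin}_{\beta\in\mathbb R^K,\ \vartheta\in\Theta^K}\ \frac12\Big\|Y-\sum_{l=1}^K\beta_l\phi(\vartheta_l)\Big\|^2+\kappa\|\beta\|_1. \tag{1}
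$$
Our upper bounds hold for every $K\ge s$ and every minimizer.

We say that the mixture is of **type $(m,\delta)$** if:

- $|\theta_k-\theta_l|\ge\delta$ whenever $v_k\ne v_l$;
- every open ball of radius $\delta$ contains at most $m$ of the $\theta_k$.

Features of the same sign may be arbitrarily close. A mixture with pairwise separation $2\delta$ is of type $(1,\delta)$. A non-negative mixture is of type $(s,\delta)$ for every $\delta$.

### 1.2. Examples

Four dictionaries are discussed in [4]. With a continuum of observations, each has a kernel of the form
$$
\langle\phi(x),\phi(x')\rangle=\int e^{iu\cdot(x-x')}S(u)\,du. \tag{2}
$$
For translates of the Shannon, Gaussian and Cauchy functions, $S(u)$ is proportional to $\mathbf 1_{[-\pi,\pi]}(u)$, $e^{-u^2}$ and $e^{-2|u|}$ respectively. For the scaled exponentials $\sqrt{2\theta}\,e^{-\theta t}$ in $L^2(\mathbb R_+)$, with parameter $x=\frac12\log\theta$, it is proportional to $1/\cosh(\pi u/2)$.

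### 1.3. Previous work

Theorem 2.1 of [4] gives $\|\hat f-f^\star\|\le C\sqrt s\,\kappa$ for $d=1$ and $\kappa\ge C\sigma\sqrt{\log\tau}$. Its failure probability is of order $\tau^{-1}\vee|\Theta|/(\tau\sqrt{\log\tau})$, where $|\Theta|$ is the Riemannian length of $\Theta$. It assumes pairwise separation and two families of certificates. It extends results for Fourier features [3, 23], and builds on the geometry of [17]. The later fast prediction rates of [5, 9] also assume pairwise separation.

For non-negative mixtures, exact recovery without separation is proved in [21]. Stability is studied in [7, 8, 13, 18] for deterministic noise, and in [14] under a local counting condition similar to ours. These works bound the error on the mixing measure, and do not give the rate $\sqrt s\,\kappa$.

In density estimation, the nonparametric maximum likelihood estimator adapts to finite Gaussian mixtures. This holds up to logarithmic factors [19], and at the exact parametric rate for a fixed mixture [24]. In total variation denoising, only jumps of opposite signs need to be separated [10]. For finite dictionaries, the Lasso attains the optimal logarithm under a restricted eigenvalue condition [1].

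### 1.4. Contributions

Theorem 2.1 contains [4, Theorem 2.1]. It needs a single certificate, which may be degenerate. It allows any dimension and a smaller tuning parameter.

Theorems 2.2 and 2.3 describe a phase transition for analytic dictionaries. Above a constant multiple of the threshold in the table, the error is at most $C\sqrt s\,\kappa$. The constant does not depend on $s$, on the amplitudes, or on the gaps inside clusters. Below a smaller multiple, the worst-case error is multiplied by the factor in the last column.

| Dictionary | Threshold for $\delta$ | Loss below the threshold |
|---|---|---|
| Shannon, any $d$ | $m$ | unbounded |
| Gaussian, any $d$ | $\sqrt m$ | exponential in $m^2/\delta^2$ |
| Cauchy, scaled exponential | $\log 2m$ | exponential in $m/\delta$, for $\delta\le1$ |

To our knowledge these thresholds are new. The certificates of [4] are obtained by inverting a Gram matrix, which degenerates when features collide. We use complex analysis instead.

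## 2. Main results

The assumptions on the dictionary are stated in Section 3, and flat certificates are defined in Section 4.

**Theorem 2.1.** *Suppose that:*

1. ***Noise:*** *Assumption 1.1 holds.*
2. ***Size of the dictionary:*** *Assumption 3.1 holds with constant $L$.*
3. ***Certificate:*** *the mixture has an $A$-flat certificate $p$.*

*Let $\kappa\ge112A\sigma\sqrt{d+\log_+(L/s)}$ and $t>0$. Set*
$$\rho=\kappa\|p\|+\sigma\big(\sqrt{As}+\sqrt s+\sqrt{2t}\big).$$
*Then, with probability at least $1-e^{-t}$,*
$$
\|\hat f-f^\star\|\le2\rho\qquad\text{and}\qquad\big|\|\hat\beta\|_1-\|\beta^\star\|_1\big|\le3\rho^2/\kappa .
$$

The next two theorems make no assumption on certificates. They concern analytic dictionaries of order $\gamma\in[1,\infty]$, with constant $M$, in the sense of Assumption 3.2. The order is $1$ for Shannon features, $2$ for Gaussian features, and $\infty$ for Cauchy and scaled exponential features. Define $\alpha$ by $1/\alpha+1/\gamma=1$, and set
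$$
\Lambda(m)=m^{1/\min(\gamma,2)}\ \text{ if }\gamma<\infty,\qquad\Lambda(m)=\log 2m\ \text{ if }\gamma=\infty .
$$

**Theorem 2.2.** *Suppose that Assumptions 1.1 and 3.2 hold, and that the mixture is of type $(m,\delta)$. Let $V$ be the number of cubes $j+[0,1)^d$, $j\in\mathbb Z^d$, that meet $\Theta$. There is a constant $C=C(d,\gamma,M)$ such that, if*
$$\kappa\ge C\sigma\sqrt{1+\log_+(V/s)},$$
*then with probability at least $1-\exp(-s\kappa^2/\sigma^2)$,*
$$
\|\hat f-f^\star\|\le C\mathcal N\sqrt s\,\kappa,\qquad\big|\|\hat\beta\|_1-\|\beta^\star\|_1\big|\le C\mathcal N^2s\,\kappa. \tag{3}
$$
*Here one can take:*

- *(i) $\mathcal N=1$ if $\delta\ge C\Lambda(m)$, and in particular for every non-negative mixture;*
- *(ii) $\mathcal N=\exp\big(C(m/\delta)^\alpha\big)$ for all $m$ and $\delta$, if $\gamma>1$.*

For the converse, fix $\kappa>0$ and take $w=0$, which satisfies Assumption 1.1. Let $\mathcal R(m,\delta)$ be the supremum of $\|\hat f-f^\star\|/\kappa$ over compact sets $\Theta$, mixtures of type $(m,\delta)$ with $s=m+1$, integers $K\ge s$, and minimizers of (1).

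**Theorem 2.3.** *Under Assumption 3.2 there is $c=c(\gamma,M)>0$ such that:*

- *(i) if $\gamma=1$ and $\delta\le cm$, then $\mathcal R(m,\delta)=\infty$;*
- *(ii) if $1<\gamma<\infty$ and $\delta\le cm^{1/\gamma}$, then $\mathcal R(m,\delta)\ge c\exp\big(c(m/\delta)^\alpha\big)$;*
- *(iii) if $\gamma=\infty$, then $\mathcal R(m,\delta)\ge c\exp\big(c(m/\delta)e^{-\delta/c}\big)$.*

For $\gamma\in[1,2]\cup\{\infty\}$ and $\delta$ below a small multiple of $\Lambda(m)$, the worst-case error therefore grows faster than any power of $s$. So the order of $\Lambda$ is sharp. The exponent in Theorem 2.2(ii) is sharp in the range of Theorem 2.3(ii), and for $\delta\le1$ when $\gamma=\infty$.

**Remark 2.4 (Minimax optimality).** Take a dictionary as in Lemma 3.3, a cube $\Theta=[0,n]^d$, and $s\le cV$. Integrating over $t$ in Theorem 2.1 shows that the smallest admissible $\kappa$ gives, in case (i) of Theorem 2.2,
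$$\mathbb E\|\hat f-f^\star\|^2\le C\sigma^2s\log(eV/s).$$
No estimator does better, even on separated non-negative mixtures. Indeed, for a large constant $R$, the periodization of $S$ with period $2\pi/R$ is bounded above and below. Hence $\|\sum_j\beta_j\phi(Rj)\|^2\asymp\sum_j\beta_j^2$. Let $w$ be white noise of level $\sigma$ on the span of the $\phi(Rj)$ with $Rj\in\Theta$. The classical lower bound for non-negative $s$-sparse Gaussian means, in dimension of order $V$, then gives the same rate. This tuning uses $s$; the choice $\kappa=C\sigma\sqrt{\log(eV)}$ does not.

**Remark 2.5 (Limits of the results).** For $2<\gamma<\infty$ we only locate the threshold between $m^{1/\gamma}$ and $\sqrt m$. The case $\gamma=\infty$ is restricted to $d=1$. We do not extend the bounds of [4] on individual coefficients to clusters.

**Outline.** Section 3 describes the dictionaries and Section 4 the certificates. Sections 5 and 6 treat the two applications of [4]. The theorems are proved in Appendix A, the certificates are constructed in Appendix B, and Appendix C contains auxiliary results.

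## 3. Dictionary of features

**Assumption 3.1 (Covering).** There is $L\ge1$ such that, for all $\varepsilon\in(0,1]$, the set $\phi(\Theta)$ contains an $\varepsilon$-net of itself with at most $L\varepsilon^{-d}$ points.

We write $z=x+iy\in\mathbb C^d$, and call a holomorphic function *real* if it is real on $\mathbb R^d$. Extensions of $\phi$ take values in the complexification of $H$, to which $\langle\cdot,\cdot\rangle$ is extended bilinearly.

**Assumption 3.2 (Analytic dictionary of order $\gamma$).** The normalized map $\phi$ is defined on $\mathbb R^d$, with $d=1$ if $\gamma=\infty$. There is $M\ge1$ with the following two properties.

**(a) Growth.** If $\gamma<\infty$, then $\phi$ has an entire extension with $\|\phi(z)\|\le Me^{M|y|^\gamma}$. If $\gamma=\infty$, it extends holomorphically to $|y|<1/M$ with $\|\phi(z)\|\le M$.

**(b) Richness.** For $g$ holomorphic on the domain of integration, set
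$$
\|g\|_*^2=\int_{\mathbb C^d}|g|^2e^{-|y|^\gamma/M}\quad(\gamma<\infty),\qquad\|g\|_*^2=\int_{|y|<M}|g|^2\quad(\gamma=\infty).
$$
Every real $g$ with $\|g\|_*<\infty$ equals $\langle p,\phi(\cdot)\rangle$ on $\mathbb R^d$, for some $p\in H$ with $\|p\|\le M\|g\|_*$.

Both properties persist when $M$ increases. Translation invariance is not required, but it gives a simple criterion, which covers the four examples of Section 1.2.

**Lemma 3.3.** *Suppose that (2) holds, together with one of the following conditions:*

- *$1\le\alpha<\infty$ and $c_0e^{-C_0|u|^\alpha}\le S(u)\le C_0e^{-c_0|u|^\alpha}$ for some $c_0,C_0>0$, with $d=1$ if $\alpha=1$;*
- *$\alpha=\infty$, and $S$ is bounded, compactly supported, and bounded away from zero near the origin.*

*Then Assumption 3.2 holds with $1/\alpha+1/\gamma=1$.*

## 4. Certificates

### 4.1. Flat certificates

**Definition 4.1.** Let $A\ge1$. An element $p\in H$ is an *$A$-flat certificate* if there is a subspace $E\subset H$ with $\dim E\le As$ such that $\eta=\langle p,\phi(\cdot)\rangle$ satisfies
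$$
\eta(\theta_k)=v_k\quad(k\le s),\qquad 1-|\eta(\theta)|\ge A^{-1}\operatorname{dist}(\phi(\theta),E)^{2/3}\quad(\theta\in\Theta).
$$

The function $1-|\eta|$ may thus vanish to high order, provided that the features are correspondingly close to $E$.

**Proposition 4.2.** *Theorem 2.1 implies [4, Theorem 2.1], without the derivative certificates of [4, Assumption 6.2].*

*Proof.* We use the notation of [4]. Parametrize $\phi$ by arclength, so that the Riemannian metric $\mathfrak d$ becomes the usual distance. Assumption 3.1 holds with $L=1+|\Theta|$. By [4, Assumptions 5.1 and 5.2], we have $\|\phi'''\|^2\le2L_3$.

Let $E$ be spanned by the vectors $\phi(\theta_k)$, $\phi'(\theta_k)$ and $\phi''(\theta_k)$. Taylor's formula gives, for every $k$,
$$\operatorname{dist}(\phi(\theta),E)^{2/3}\le\min\big(1,\,L_3^{1/3}\mathfrak d(\theta,\theta_k)^2\big).$$
The certificate of [4, Assumption 6.1] for the signs $v_k$ satisfies $1-|\eta|\ge C_N\mathfrak d(\cdot,\theta_k)^2$ near $\theta_k$, and $1-|\eta|\ge C_F$ elsewhere. It is therefore $A$-flat with $A=\max(3,1/C_F,L_3^{1/3}/C_N)$. It also satisfies $\|p\|\le C_B\sqrt s$.

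Take $\mathcal C_1=200A$ and $\mathcal C_2=e$ in [4, Theorem 2.1]. Its claim is empty unless $\tau>e$ and $L\le\tau^2$. In that case Theorem 2.1 applies with $t=\log\tau$, and $\rho\le(C_B+1)\sqrt s\,\kappa$. ∎

### 4.2. Sufficient conditions for their existence

**Proposition 4.3.** *Under Assumption 3.2 there is $C=C(d,\gamma,M)$ such that, in both cases of Theorem 2.2, the mixture has a $C$-flat certificate with $\|p\|\le C\mathcal N\sqrt s$.*

The flatness constant does not depend on $(m,\delta)$. For this reason the same tuning parameter works on both sides of the threshold.

## 5. Gaussian sparse spike deconvolution

Theorem 2.2 applies directly to Gaussian features in $L^2(\mathbb R^d)$. The model of [4, Section 8] has finitely many design points, so it does not satisfy Assumption 3.2(b). The result nevertheless carries over.

Take the width of the spikes as the unit of length. Let $b_T\to\infty$ and $\Delta_T=2b_T/T\to0$, and put $t_j=-b_T+j\Delta_T$. The scalar product is $\langle f,g\rangle=\Delta_T\sum_{j=1}^Tf(t_j)g(t_j)$. The features are $\phi_T=\varphi/\|\varphi\|$, where $\varphi(\theta)=e^{-(\cdot-\theta)^2/2}$. The parameter set is $\Theta=[-(1-\epsilon)b_T,(1-\epsilon)b_T]$, with $\epsilon\in(0,1)$ fixed.

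**Corollary 5.1.** *In this model, under Assumption 1.1, the conclusions of Theorem 2.2 hold with $\gamma=\alpha=2$ and a universal constant $C$ for all $T\ge T_0$. The number $T_0$ depends only on $s$, $\mathcal N$, $\epsilon$ and the sequence $(b_T)$.*

As in [4, Corollary 8.3], $T$ must be large in terms of $s$. For non-negative mixtures, $T_0$ does not depend on the locations or the amplitudes. The proof is in Appendix B.4.

## 6. Scaled exponential model

Consider the features $\sqrt{2\theta}\,e^{-\theta t}$ with $\theta\in[M_T^{-1},M_T]$, as in [4, Section 9]. Lemma 3.3 and Theorem 2.2, applied in the parameter $\frac12\log\theta$, give the following result.

**Corollary 6.1.** *There is a universal constant $C$ with the following property. Under Assumption 1.1, let $\kappa\ge C\sigma\sqrt{\log(e+s^{-1}\log M_T)}$. Then (3) holds with $\mathcal N=1$, with probability at least $1-\exp(-s\kappa^2/\sigma^2)$, whenever*
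$$|\log(\theta_k/\theta_l)|\ge C\log 2s\quad\text{for all }k,l\text{ with }v_k\ne v_l.$$

In particular, this covers every positive sum of $s$ decaying exponentials with rates in $[M_T^{-1},M_T]$.

## Appendix A. Proofs of the theorems

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $d,\gamma,M$ and may change from line to line.

### A.1. Proof of Theorem 2.1

As in [16], we bound the error by the distance from the noise to a convex set. We use two classical facts.

- **Šidák's inequality [22].** For centered jointly Gaussian variables $X_i$, one has $\mathbb P(|X_i|\le a_i\ \forall i)\ge\prod_i\mathbb P(|X_i|\le a_i)$.
- **Gaussian concentration.** If $F$ is 1-Lipschitz on $H$, each of the events $\pm(F(w)-\mathbb EF(w))\ge r$ has probability at most $e^{-r^2/2\sigma^2}$.

**Step 1: nets.** Let $r(\theta)$ be the projection of $\phi(\theta)$ on $E^\perp$. Set $u(\theta)=r(\theta)/\|r(\theta)\|^{2/3}$, with $u(\theta)=0$ if $r(\theta)=0$. For $\|r\|\ge\|r'\|$ we have
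$$
\Big\|\frac r{\|r\|^{2/3}}-\frac{r'}{\|r'\|^{2/3}}\Big\|\le\frac{\|r-r'\|+\|r\|-\|r'\|}{\|r\|^{2/3}}\le4\|r-r'\|^{1/3}.
$$
So $u(\Theta)$, which lies in the unit ball, has for each $j\ge0$ a $4\cdot2^{-j}$-net with at most $L8^{jd}$ points.

Join each point of the $j$-th net to a nearest point of the previous net, or to $0$ if $j=0$. The resulting differences form a set $\mathcal L_j\subset E^\perp$ of at most $L8^{jd}$ vectors, each of norm at most $8\cdot2^{-j}$. Put $\lambda_j^2=2\log_+(L/s)+6d(j+1)$, and define the closed convex set
$$
\mathcal C=\big\{h\in H:\ |\langle h,e\rangle|\le8\cdot2^{-j}\sigma\lambda_j\ \text{ for all }j\ge0,\ e\in\mathcal L_j\big\}.
$$
We sum along chains and use $\sum_j2^{-j}\sqrt{j+1}\le2\sqrt2$. For $h\in\mathcal C$ this gives
$$\sup_{\theta\in\Theta}|\langle h,u(\theta)\rangle|\le56\sigma\sqrt{d+\log_+(L/s)}\le\frac{\kappa}{2A}.$$
By flatness,
$$
|\langle h,\phi(\theta)\rangle|\le\frac\kappa2\big(1-|\eta(\theta)|\big)\qquad\text{for }h\in\mathcal C\cap E^\perp,\ \theta\in\Theta. \tag{4}
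$$

**Step 2: distance from the noise to $\mathcal C\cap E^\perp$.** A standard Gaussian variable exceeds $\lambda$ in absolute value with probability at most $e^{-\lambda^2/2}$. Also $1-x\ge e^{-2x}$ on $[0,1/2]$. Šidák's inequality therefore gives
$$
\mathbb P(w\in\mathcal C)\ge\exp\Big(-2s\sum_{j\ge0}8^{jd}e^{-3d(j+1)}\Big)\ge e^{-s/2}.
$$
The lower concentration inequality now implies $\mathbb E\operatorname{dist}(w,\mathcal C)\le\sigma\sqrt s$.

The set $\mathcal C$ is invariant under translation by $E$, and the projection of $w$ on $E$ has expected norm at most $\sigma\sqrt{As}$. Hence $\mathbb E\operatorname{dist}(w,\mathcal C\cap E^\perp)\le\sigma(\sqrt{As}+\sqrt s)$. By the upper concentration inequality, with probability at least $1-e^{-t}$ we can write
$$w=w_0+q,\qquad w_0\in\mathcal C\cap E^\perp,\qquad\|q\|\le\rho-\kappa\|p\|.$$

**Step 3: the basic inequality.** Let $h=\hat f-f^\star$. Since $\langle p,f^\star\rangle=\|\beta^\star\|_1$,
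$$
D_B:=\|\hat\beta\|_1-\|\beta^\star\|_1-\langle p,h\rangle\ge\sum_l|\hat\beta_l|\big(1-|\eta(\hat\theta_l)|\big)\ge0 .
$$
By (4), $\langle w_0,f^\star\rangle=0$ and $\langle w_0,\hat f\rangle\le\kappa D_B/2$. Comparing the objective in (1) at the minimizer and at the true mixture gives
$$
\tfrac12\|h\|^2+\kappa D_B\le\langle w-\kappa p,h\rangle\le\tfrac12\kappa D_B+\rho\|h\|.
$$
Thus $\|h\|\le2\rho$ and $\kappa D_B\le\rho^2$. Finally,
$$\big|\|\hat\beta\|_1-\|\beta^\star\|_1\big|\le D_B+\|p\|\|h\|\le3\rho^2/\kappa.\qquad∎$$

### A.2. Proof of Theorem 2.2

By Cauchy's estimates, $\phi$ is $C$-Lipschitz on $\mathbb R^d$. So Assumption 3.1 holds with $L=CV$. Apply Theorem 2.1 with the certificate of Proposition 4.3 and $t=s\kappa^2/\sigma^2$. ∎

### A.3. Proof of Theorem 2.3

On the first coordinate axis, place $m$ positive features at distinct points of $[-\delta,0]$, one of them at $-\delta$. Place one negative feature at $\delta$. This configuration is of type $(m,\delta)$. Suppose that $\mathcal R=\mathcal R(m,\delta)$ is finite.

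**Step 1: a certificate of norm at most $\mathcal R$ exists.** Take a large cube $\Theta=[-n,n]^d$. For a large integer $\lambda$, take $\beta_k^\star=\lambda v_k$ and $K=\lambda^2$. Set $p_\lambda=(f^\star-\hat f)/\kappa$. Then $\|p_\lambda\|\le\mathcal R$, and $\|\hat\beta\|_1\le\lambda s$ by optimality.

Some coefficient satisfies $|\hat\beta_l|\le s/\lambda$. Put $r=\kappa p_\lambda+\hat\beta_l\phi(\hat\theta_l)$. Optimality of $(\hat\beta_l,\hat\theta_l)$, with the other pairs fixed, gives $|\hat\beta_l|=(\max_\Theta|\langle r,\phi\rangle|-\kappa)_+$. Therefore
$$
\max_\Theta|\langle p_\lambda,\phi\rangle|\le1+\frac{2s}{\lambda\kappa}. \tag{5}
$$
Optimality under rescaling of $\hat\beta$ gives $\langle p_\lambda,\hat f\rangle=\|\hat\beta\|_1$. Since $f^\star=\hat f+\kappa p_\lambda$,
$$
\sum_kv_k\langle p_\lambda,\phi(\theta_k)\rangle\ge\|\hat\beta\|_1/\lambda. \tag{6}
$$

The map $\mu\mapsto\int\phi\,d\mu$ is injective on finite signed measures on $\Theta$. Indeed, by Assumption 3.2(b), a measure in its kernel annihilates all translates of the function $\omega_b$ of Appendix B, for small $b$. Its Fourier transform is then entire and vanishes near $0$, so it is zero.

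The measures $\lambda^{-1}\sum_l\hat\beta_l\delta_{\hat\theta_l}$ have total variation at most $s$, and their images converge to $\sum_kv_k\phi(\theta_k)$. They therefore converge weakly to $\sum_kv_k\delta_{\theta_k}$, and $\liminf\|\hat\beta\|_1/\lambda\ge s$.

Take weak limit points as $\lambda\to\infty$, and then as $n\to\infty$. By (5) and (6), we obtain $p$ with $\|p\|\le\mathcal R$ such that $\zeta=\langle p,\phi\rangle$ satisfies $|\zeta|\le1$ on $\mathbb R^d$ and $\zeta(\theta_k)=v_k$.

**Step 2: counting zeros.** Restrict $\zeta$ to the first complex coordinate axis. Suppose that $|\zeta|\le Q$ on $|y|<R$, where $R>6\delta$. Necessarily $Q\ge1$, and the three lines theorem gives $|1-\zeta(z)|\le2Q^{|y|/R}$.

The function $1-\zeta$ equals $2$ at $\delta$, and has $m$ zeros within distance $2\delta$ of that point. Jensen's inequality on the disc of radius $6\delta$ gives $2\le2Q^{6\delta/R}3^{-m}$. Hence
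$$
\log Q\ge\frac{mR}{6\delta}. \tag{7}
$$

If $\gamma<\infty$, we can take $Q=M\mathcal Re^{MR^\gamma}$. Thus
$$\log(M\mathcal R)\ge\frac{mR}{6\delta}-MR^\gamma\qquad\text{for all }R>6\delta.$$
For $\gamma=1$ and $m>6M\delta$, the right side is unbounded. This contradiction proves (i). For $1<\gamma<\infty$, choose $R^{\gamma-1}=m/(12M\delta)$, which is allowed when $\delta\le cm^{1/\gamma}$. This proves (ii).

If $\gamma=\infty$, take $R=1/M$ and $Q=M\mathcal R$. When $6M\delta<1$, (7) gives $\log Q\ge m/(6M\delta)$. For every $\delta$, inequality (11) below, applied to $1-\zeta$, gives
$$\log Q\ge m\log\coth(\pi M\delta/2)\ge me^{-\pi M\delta}.$$
Together these bounds give $\log Q\ge me^{-\pi M\delta}/(6M\delta)$, which proves (iii). ∎

## Appendix B. Construction of the certificates

Write $\operatorname{sinc}\zeta=\sin\zeta/\zeta$. For $0<b\le1$, set
$$
\omega_b(z)=\prod_{j=1}^d\operatorname{sinc}\Big(\frac{bz_j}{d(2d+4)}\Big)^{2d+4}.
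$$
Then $\omega_b(0)=1$, the Fourier transform of $\omega_b$ is supported in $[-1,1]^d$, and
$$
|\omega_b(z)|\le C_{b,d}(1+|z|)^{-2d-4}e^{b|y|}. \tag{8}
$$

### B.1. Interpolating the signs

**Lemma B.1.** *For a mixture of type $(m,\delta)$ there is a real entire function $\chi$ with $\chi(\theta_k)=v_k$, $|\chi|\le1$ on $\mathbb R^d$, and*
$$
|\chi(z)|\le C_d\exp\Big(C_d\,m\min\Big(\frac{|y|}\delta,\frac{|y|^2}{\delta^2}\Big)\Big).
$$

*Proof.* We follow the classical method of interpolation by singular weights; see [2]. In this proof, constants depend only on $d$. After a dilation we may assume $\delta=\sqrt m$.

**The weight.** The convex function $h(y)=m(\sqrt{1+|y|^2/m}-1)$ satisfies
$$
|y|-1\le h(y)\le\min(\sqrt m|y|,|y|^2),\qquad h(y')\le2h(y)+2\ \text{ if }|y'-y|\le1.
$$
Its Hessian is at least $2^{-3/2}I$ on $|y|\le\delta$.

Let $\lambda(z)=d(\log|z|^2+1-|z|^2)$ for $|z|<1$, and $\lambda(z)=0$ otherwise. Then $\lambda\le0$. The function $\lambda+d|z|^2$ is a convex increasing function of $\log|z|$, so it is plurisubharmonic. Define
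$$
\psi(z)=\sum_k\lambda\big(4(z-\theta_k)/\delta\big)+200d\,h(y).
$$
Near any point, at most $m$ terms of the sum are non-zero, and they vanish where $|y|\ge\delta/4$. Each has Levi form at least $-16d/m$. On $|y|\le\delta$, the last term has Levi form at least $50d\,2^{-3/2}>16d$. Hence $\psi$ is plurisubharmonic.

**Local solutions.** Consider the function on $\mathbb R^d$ equal to $v_k$ on the open ball $B(\theta_k,\delta/2)$, for each $k$, and to $0$ elsewhere. It is well defined because opposite signs are separated. Mollify it at scale $\delta/4$, and regard the result as a function $u_0$ of $z$ that depends only on $x$. Then $|u_0|\le1$, $|\bar\partial u_0|\le C$, and $u_0=v_k$ where $|x-\theta_k|<\delta/4$. In particular, $\psi\ge0$ wherever $\bar\partial u_0\ne0$.

For $j\in\mathbb Z^d$, apply Theorem C.1 with the weight $\psi+(d+1)\log(1+|z-j|^2)$. We obtain a function $r_j$ such that $U_j=u_0-r_j$ is entire and
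$$
\int|r_j|^2e^{-\psi}(1+|z-j|^2)^{-d-3}\le C .
$$
The function $r_j$ is continuous, and $e^{-\psi}$ is not integrable near $\theta_k$. So $r_j(\theta_k)=0$ and $U_j(\theta_k)=v_k$. Since $\psi\le200d\,h$ and $|u_0|\le1$, the mean value inequality on unit balls gives
$$
|U_j(z)|\le C(1+|z-j|)^{d+3}e^{200d\,h(y)}.
$$

**Patching.** By Poisson's formula, $\sum_j\omega_1(x-j)=\int_{\mathbb R^d}\omega_1=:c_1>0$. By (8), the series
$$U(z)=c_1^{-1}\sum_{j\in\mathbb Z^d}\omega_1(z-j)U_j(z)$$
converges locally uniformly. Its sum satisfies $U(\theta_k)=v_k$ and $|U|\le Ce^{Ch}$. Replacing $U(z)$ by $\frac12\big(U(z)+\overline{U(\bar z)}\big)$, we may assume that $U$ is real.

For odd $n$, the function $\Psi(t)=\sin\big(n\arcsin(t\sin\frac\pi{2n})\big)$ is a polynomial. It satisfies $\Psi(\pm1)=\pm1$, and $|\Psi(t)|\le1$ for real $|t|\le1/\sin\frac\pi{2n}$. Since $|U|\le C$ on $\mathbb R^d$, the function $\chi=\Psi(U)$ has the required properties for some $n$ depending only on $d$. ∎

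### B.2. Proof of Proposition 4.3 for $\gamma<\infty$

Let $a=1/((3+2^\gamma)M)$. Let $\mathcal A$ be the Hilbert space of entire functions with
$$\|F\|_{\mathcal A}^2=\int_{\mathbb C^d}|F|^2e^{-a|y|^\gamma}<\infty,$$
and let $\mathsf k$ be its reproducing kernel. The space is invariant under real translations and contains $\omega_{a/4}$. So $\mathsf k(x,x)$ is a constant $k_0>0$ on $\mathbb R^d$. The mean value inequality gives $\mathsf k(z,z)\le Ce^{2^\gamma a|y|^\gamma}$.

The map $F\mapsto\overline{F(\bar z)}$ preserves the norm, so the functions $\mathsf k(\cdot,\theta_k)$ are real. Their span therefore has an orthonormal basis $(e_j)$ of at most $s$ real functions. Define
$$
\eta_0(z)=k_0^{-1}\sum_je_j(z)^2 .
$$
This is an analogue of the signal-space function of MUSIC [20]; a trigonometric version is used as a certificate in [12].

The orthogonal complement of the $e_j$ consists of the functions vanishing at all the $\theta_k$. Hence, for $x\in\mathbb R^d$,
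$$
1-\eta_0(x)=k_0^{-1}\sup\big\{|F(x)|^2:\ \|F\|_{\mathcal A}\le1,\ F(\theta_k)=0\ \text{for all }k\big\}. \tag{9}
$$
Thus $0\le\eta_0\le1$ on $\mathbb R^d$, and $\eta_0(\theta_k)=1$. Since $|\eta_0|\le k_0^{-1}\sum_j|e_j|^2$, we also have
$$
\int|\eta_0|e^{-a|y|^\gamma}\le Cs,\qquad|\eta_0(z)|\le Ce^{2^\gamma a|y|^\gamma}. \tag{10}
$$

The next lemma gives flatness uniformly over all configurations. It uses the Ohsawa–Takegoshi theorem to extract an approximate root of an entire function, in the spirit of Demailly's approximation theorem [6].

**Lemma B.2.** *Let $\varphi:\mathbb R^d\to H$ have an entire extension with $\|\varphi(z)\|\le Me^{M|y|^\gamma}$. There is a subspace $E\subset H$ with $\dim E\le Cs$ such that*
$$1-\eta_0(\theta)\ge c\operatorname{dist}(\varphi(\theta),E)^{2/3}\qquad\text{for all }\theta\in\mathbb R^d.$$

*Proof.* Let $n=\lceil4dM/a\rceil$, so that $n\ge3d$. Let $E$ be spanned by the derivatives $\partial^\nu\varphi(\theta_k)$ with $|\nu|<n$. Then $\dim E\le n^ds$.

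Fix $\theta$ with $D=\operatorname{dist}(\varphi(\theta),E)>0$. Choose a unit vector $q\in E^\perp$ with $\langle q,\varphi(\theta)\rangle=D$. The entire function $g=\langle q,\varphi\rangle$ vanishes to order at least $n$ at each $\theta_k$. Apply Lemma C.3 at the point $\theta$, with $\psi=(2d/n)\log|g|$. It gives an entire function $F$ with $F(\theta)=1$ and
$$
\int|F|^2|g|^{-2d/n}(1+|z-\theta|^2)^{-d-2}\le CD^{-2d/n}.
$$
Near $\theta_k$, the weight $|g|^{-2d/n}$ dominates a positive multiple of $|z-\theta_k|^{-2d}$, which is not integrable. Therefore $F(\theta_k)=0$.

The growth of $\varphi$ gives $|g|^{-2d/n}\ge M^{-1}e^{-a|y|^\gamma/2}$. Together with (8) and $|y|\le1+|y|^\gamma$, this yields
$$
\|F\,\omega_{a/4}(\cdot-\theta)\|_{\mathcal A}^2\le CD^{-2d/n}.
$$
By (9), $1-\eta_0(\theta)\ge cD^{2d/n}$. The result follows because $D\le M$ and $2d/n\le2/3$. ∎

We now prove the proposition. In both cases of Theorem 2.2, the function of Lemma B.1 satisfies
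$$|\chi(z)|\le C\mathcal Ne^{a|y|^\gamma}.$$
In case (i), put $\gamma'=\min(\gamma,2)$. The exponent in Lemma B.1 is at most $C_dm(|y|/\delta)^{\gamma'}$, which is at most $a(1+|y|^\gamma)$ once $\delta^{\gamma'}\ge C_dm/a$. In case (ii), Young's inequality gives $C_dm|y|/\delta\le a|y|^\gamma+C(m/\delta)^\alpha$.

Set $\eta=\chi\eta_0$. By (10) and the choice of $a$, we have $\|\eta\|_*^2\le C\mathcal N^2s$. Assumption 3.2(b) gives $\eta=\langle p,\phi\rangle$ with $\|p\|\le C\mathcal N\sqrt s$. Moreover $\eta(\theta_k)=v_k$, and $1-|\eta|\ge1-\eta_0$ on $\mathbb R^d$. Lemma B.2 with $\varphi=\phi$ shows that $p$ is $C$-flat. ∎

### B.3. Proof of Proposition 4.3 for $\gamma=\infty$

Put $G_R(t)=-\log|\tanh(\pi t/4R)|$. The map $z\mapsto\tanh(\pi(z-x)/4R)$ sends the strip $|y|<R$ conformally onto the unit disc, and sends the real point $x$ to $0$. Suppose that $g$ is holomorphic and bounded by $Q$ on this strip, and vanishes on a finite real multiset $Z$. Jensen's inequality then gives
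$$
|g(x)|\le Q\exp\Big(-\sum_{t\in Z}G_R(x-t)\Big). \tag{11}
$$

**The certificate.** Let $\mu=\pi/2M$, and define
$$
B_\pm(z)=\prod_{k:\,v_k=\pm1}\tanh^2\frac{\pi(z-\theta_k)}{4M},\qquad B=B_+B_- .
$$
On $|y|<M$, the $k$-th factor has modulus at most $1$ and differs from $1$ by at most $4e^{-\mu|x-\theta_k|}$. Therefore
$$
|1-B_\pm(z)|\le\min\Big(2,\ 4\sum_{k:\,v_k=\pm1}e^{-\mu|x-\theta_k|}\Big). \tag{12}
$$
It follows that $\|1-B_\pm\|_*^2\le Cs$ and $\|1-B\|_*^2\le Cs$.

In case (ii), take $\eta=\chi(1-B)$. Lemma B.1 gives $\|\eta\|_*\le Ce^{Cm/\delta}\sqrt s$. Also $\eta(\theta_k)=v_k$, and $1-|\eta|\ge B$ on $\mathbb R$.

In case (i), we may assume $\delta\ge(2/\mu)\log(64m)$. Take
$$
\eta=\frac{B_--B_+}{P},\qquad P=1-(1-B_+)(1-B_-).
$$
For each $x$, one of the two sign classes lies entirely at distance at least $\delta/2$ from $x$. For that class, the sum in (12) is at most
$$2m\sum_{j\ge0}e^{-\mu\delta(j+1/2)}\le4me^{-\mu\delta/2}\le\frac1{16}.$$
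Hence $|1-P|\le1/2$ on the strip, and $\|\eta\|_*\le C\sqrt s$.

On $\mathbb R$ we have $0\le B_\pm\le1$ and $1/2\le P\le1$. Moreover,
$$
1-\eta=\frac{B_+(2-B_-)}P,\qquad1+\eta=\frac{B_-(2-B_+)}P.
$$
So again $\eta(\theta_k)=v_k$ and $1-|\eta|\ge B$. In both cases, Assumption 3.2(b) provides $p$ with $\|p\|\le C\mathcal N\sqrt s$.

**Flatness.** The function $G_M-G_{1/M}$ is bounded near $0$, and $G_M(t)\le Ce^{-\mu|t|}$ for $|t|\ge1$. Thus
$$G_M(t)\le G_{1/M}(t)+C_1e^{-\mu|t|}\qquad\text{for all }t\ne0.$$
Put $W(x)=\sum_ke^{-\mu|x-\theta_k|}$, $c_1=G_{1/M}(1/2)$ and $C_2=3C_1e^\mu/c_1$. Let $Z$ contain three copies of each $\theta_k$, and $\lfloor C_2W(j)\rfloor$ copies of each integer $j$. Then $|Z|\le Cs$.

Let $x\in\mathbb R$, and let $j$ be an integer nearest to $x$. Since $W(j)\ge e^{-\mu}W(x)$,
$$
\sum_{t\in Z}G_{1/M}(x-t)\ge3\sum_kG_{1/M}(x-\theta_k)+c_1\big(C_2W(j)-1\big)\ge3\sum_kG_M(x-\theta_k)-c_1 .
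$$
Let $E$ be spanned by the derivatives $\phi^{(i)}(t)$, for $t\in Z$ and $i$ less than the multiplicity of $t$. Apply (11) to $\langle q,\phi\rangle$, for unit vectors $q\in E^\perp$. We obtain
$$\operatorname{dist}(\phi(x),E)\le Me^{c_1}B(x)^{3/2}\le C\big(1-|\eta(x)|\big)^{3/2}.\qquad∎$$

### B.4. Proof of Corollary 5.1

Fix a large universal $M$. Let $\eta=\chi\eta_0$ be the function of Section B.2 for $d=1$ and $\gamma=2$. We approximate it in the discrete model, and then correct the error at the $\theta_k$. Below, $c_s$ and $C_s$ depend only on $s$. Let
$$\Omega=\{z:\ |x|<(1-\epsilon)b_T+1,\ |y|<1\}.$$

**Approximation.** By (14) below, $\|g\|_*^2$ is a constant multiple of $\int|\hat g|^2e^{Mu^2}du$. Hence every real $g$ with $\|g\|_*<\infty$ can be written
$$
g(z)=\pi^{-1/4}\int p_g(t)e^{-(t-z)^2/2}dt,\qquad\|p_g\|_{L^2}+\|p_g'\|_{L^2}\le C\|g\|_* .
$$
A Riemann sum of a function $F$ on the design differs from $\int_{-b_T}^{b_T}F$ by at most $\Delta_T\int|F'|$. The Gaussian tails beyond $\pm b_T$ tend to zero uniformly for $z\in\Omega$.

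It follows that $\Delta_T\sum_je^{-(t_j-z)^2}\to\sqrt\pi$ uniformly on $\Omega$. For large $T$, the map $\phi_T$ is therefore holomorphic on $\Omega$ and bounded by a universal constant. So Assumption 3.1 holds with $L=CV$. Restricting $p_g$ to the design, we also obtain a sequence $\varepsilon_T\to0$ such that
$$
\|p_g\|\le C\|g\|_*,\qquad\sup_\Omega|g-\langle p_g,\phi_T\rangle|\le\varepsilon_T\|g\|_*. \tag{13}
$$

**Division.** Let $J(z)=\int_0^{bz}\operatorname{sinc}^2(\zeta)\,d\zeta$. This real entire function satisfies $|J(z)|\le Ce^{C|y|}$. For a small universal $b$, it also satisfies $|J(z)|\ge c\min(1,|z|)$ on $|y|\le1$. Indeed, the primitive of $\operatorname{sinc}^2$ has a simple zero at $0$, increases on $\mathbb R$, and has a bounded derivative on horizontal strips.

Let $e$ be real, holomorphic and bounded on $\Omega$, and let $\theta\in\Theta$. By Schwarz's lemma,
$$
e(z)=e(\theta)\operatorname{sinc}(z-\theta)+J(z-\theta)\tilde e(z),\qquad\sup_\Omega|\tilde e|\le C\sup_\Omega|e|.
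$$
Apply this identity successively, twice at each $\theta_k$. With $\Pi=\prod_kJ(\cdot-\theta_k)$, we get
$$
e=\mathcal Ie+\Pi^2\,\mathcal Qe,\qquad\|\mathcal Ie\|_*+\sup_\Omega|\mathcal Qe|\le C_s\sup_\Omega|e|,
$$
where $\mathcal Ie$ is real and entire.

**Correction.** Define $g_0=\eta$, $e_i=g_i-\langle p_{g_i},\phi_T\rangle$ and $g_{i+1}=\mathcal Ie_i$. When $C_s\varepsilon_T\le1/2$, (13) gives $\|g_i\|_*\le2^{-i}\|\eta\|_*$. So $p=\sum_ip_{g_i}$ satisfies $\|p\|\le C\mathcal N\sqrt s$. Summing the identities $g_i-g_{i+1}=\langle p_{g_i},\phi_T\rangle+\Pi^2\mathcal Qe_i$ gives
$$
|\eta-\langle p,\phi_T\rangle|\le C_s\mathcal N\varepsilon_T\,\Pi^2\qquad\text{on }\Theta .
$$
Testing (9) with a normalized multiple of $\operatorname{sinc}(\cdot-x)\Pi$ gives $1-\eta_0(x)\ge c_s\Pi(x)^2$. For $T\ge T_0$ we conclude that
$$\langle p,\phi_T(\theta_k)\rangle=v_k,\qquad1-|\langle p,\phi_T\rangle|\ge\tfrac12(1-\eta_0)\quad\text{on }\Theta.$$

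The unnormalized feature $\varphi$ is entire, with $\|\varphi(z)\|\le Ce^{y^2/2}$. For large $T$ it satisfies $\|\varphi\|\ge1$ on $\Theta$. Lemma B.2 therefore shows that $p$ is $C$-flat, with $C$ universal. Theorem 2.1 with $t=s\kappa^2/\sigma^2$ completes the proof. ∎

## Appendix C. Auxiliary results

### C.1. Weighted estimates for holomorphic functions

**Theorem C.1 (Hörmander [11, Theorem 4.4.2]).** *Let $\psi$ be plurisubharmonic on $\mathbb C^d$. Let $g$ be a $\bar\partial$-closed $(0,1)$-form with $\int|g|^2e^{-\psi}<\infty$. There is a solution of $\bar\partial u=g$ with*
$$\int|u|^2e^{-\psi}(1+|z|^2)^{-2}\le\int|g|^2e^{-\psi}.$$

**Theorem C.2 (Ohsawa–Takegoshi [15], extension from a point).** *Let $\psi$ be plurisubharmonic on the unit ball $\mathbb B\subset\mathbb C^d$, with $\psi(0)>-\infty$. There is a holomorphic function $F_0$ on $\mathbb B$ with $F_0(0)=1$ and $\int_{\mathbb B}|F_0|^2e^{-\psi}\le C_de^{-\psi(0)}$.*

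The following combination of these theorems is standard.

**Lemma C.3.** *Let $\psi$ be plurisubharmonic on $\mathbb C^d$, with $\psi(\theta)>-\infty$. There is an entire function $F$ with $F(\theta)=1$ and*
$$\int|F|^2e^{-\psi}(1+|z-\theta|^2)^{-d-2}\le C_de^{-\psi(\theta)}.$$

*Proof.* Assume $\theta=0$, and take $F_0$ from Theorem C.2. Let $\xi$ be a smooth cutoff with compact support in $\mathbb B$, equal to $1$ on $\frac12\mathbb B$. Apply Theorem C.1 to $F_0\bar\partial\xi$, with the weight $\psi+2d\log|z|$. It gives a solution $u$ with
$$\int|u|^2e^{-\psi}|z|^{-2d}(1+|z|^2)^{-2}\le C_de^{-\psi(0)}.$$
Near $0$, the function $u$ is holomorphic and $\psi$ is bounded above. So $u(0)=0$. Take $F=\xi F_0-u$. ∎

### C.2. Proof of Lemma 3.3

By (2), we may identify $\phi(x)$ with $u\mapsto e^{iu\cdot x}$. The closed span of the features is then the real space of functions $p\in L^2(S\,du)$ with $p(-u)=\overline{p(u)}$.

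The natural extension of $\phi$ satisfies $\|\phi(z)\|^2=\int e^{-2u\cdot y}S(u)\,du$. Property (a) follows from the upper bound on $S$, using Young's inequality when $1<\alpha<\infty$.

Let $g$ be real with $\|g\|_*<\infty$. By the Paley–Wiener theorem on tubes, $g(z)=\int e^{iu\cdot z}\hat g(u)\,du$. By Plancherel's identity,
$$
\|g\|_*^2=(2\pi)^d\int|\hat g(u)|^2I(u)\,du. \tag{14}
$$
Here $I(u)=\int e^{-2u\cdot y-|y|^\gamma/M}dy$ if $\gamma<\infty$, and $I(u)=\int_{-M}^Me^{-2uy}dy$ if $\gamma=\infty$. We check that $I\ge c/S$ for large $M$, with the convention $1/0=\infty$.

- If $\alpha=1$, then $I(u)\ge e^{2(M-1)|u|}$.
- If $\alpha=\infty$, then $I\ge I(0)$ everywhere, and $I(u)=\infty$ for $|u|>1/(2M)$.
- If $1<\alpha<\infty$, put $r=2+2C_0|u|^{\alpha-1}$ and integrate over the unit ball centered at $-ru/|u|$. This gives $I(u)\ge c\exp\big(r|u|-(2r)^\gamma/M\big)$. Since $(\alpha-1)\gamma=\alpha$, this is at least $ce^{C_0|u|^\alpha}$ for large $M$.

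Hence $p=\overline{\hat g}/S$ satisfies $\|p\|\le C\|g\|_*$ and $\langle p,\phi(x)\rangle=g(x)$. Increasing $M$ once more gives (b). ∎
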